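# Learning Quickly Where No Fixed Library Suffices: An Attribute-efficient Algorithm Beyond Winnow

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mistake bounds, irrelevant attributes, attribute-efficient learning, linear-threshold algorithms, threshold degree, feature construction

**Abstract.** Littlestone (1988) gave a recipe for learning among many irrelevant attributes: express the target as a well-separated threshold function of a fixed library of concepts, and run Winnow on the library. We ask whether this recipe reaches every class that can be learned efficiently with few mistakes when the positions of the relevant attributes are unknown. We prove, without complexity assumptions, that it does not. We construct a class of Boolean functions, closed under renaming of attributes, that a deterministic polynomial-time algorithm learns with $O(k^3\log n)$ mistakes when $k$ of the $n$ attributes are used by the target. No fixed library of polynomial size, and no kernel, gives this class an inverse-polynomial margin. The algorithm builds its libraries while it learns, using each failure of Winnow to narrow down where the relevant attributes lie.

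## 1. Introduction

Littlestone's (1988) algorithm Winnow learns well-separated threshold functions with a number of mistakes that is logarithmic in the number of attributes. This makes it affordable to replace the attributes by a large library of derived concepts, such as all short conjunctions. Littlestone used this transformation to learn DNF formulas with short terms, and suggested designing libraries to suit other classes.

The recipe has shaped the study of *attribute-efficient* learning (Blum, Hellerstein, & Littlestone, 1995; Valiant, 1999). Klivans and Servedio (2006) and Servedio, Tan, and Thaler (2012) obtain algorithms for decision lists by constructing polynomial threshold functions of low degree and weight. Lower bounds on degree and weight, such as Beigel's (1994), mark where that approach stops. Even classes learned by greedy covering (Haussler, 1988) have such representations.

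We ask whether the recipe is complete. If a class can be learned in polynomial time with logarithmic dependence on the irrelevant attributes, must Winnow's bound apply to it over some library of polynomial size? The question is of interest for classes closed under renaming of attributes. If the relevant attributes always occupy known positions, then the learner can simply discard the others.

Our main result is that the answer is no. For every $j$ we give a function of threshold degree at least $j$ whose renamings can be learned with $O(\log n)$ mistakes and $O(n^7)$ operations per trial. The exponent does not depend on $j$. Under any fixed feature map, some renaming has margin $O(n^{-j/2})$.

The following situation illustrates what the algorithm can do. Let the correct response be the parity of $j$ unknown attributes. Suppose that many other unknown attributes are *echoes*: in each trial, each echo copies one of the $j$ attributes, chosen afresh at random. An adversary sets all remaining attributes. When the $j$ attributes are uniformly distributed, any $j-1$ of them and their echoes are jointly independent of the response. Nevertheless, our algorithm learns to predict without examining anything like $n^j$ conjunctions.

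The reason is geometric. The average of the echoes determines the response, and every large subset of the echoes has nearly the same average. Suppose that this average can be imitated by a linear combination spread thinly over many attributes. Then it can also be imitated using a short list of attributes, and we can afford all long conjunctions from a short list. If there is no such imitation, we show how to compute a few small sets, one of which contains a constant fraction of the echoes. We then continue inside each of these sets. They are so few, relative to their size, that the whole recursion has polynomial size.

The closest earlier idea that we know is the feature adaptation of Kelner, Koehler, Meka, and Rohatgi (2023), who build a dictionary for sparse regression from the covariance of the data. Littlestone (1991) studied redundant noisy attributes in settings that Winnow itself can handle. Our lower bound is an application of Sherstov's (2011) pattern matrix method. Other borrowed tools are credited where they are used. The new ingredients are the geometric theorem of Section 4 and the algorithm built on it.

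The result has two limitations. The class is constructed for the purpose, and we settle nothing about decision lists or about parities without echoes. Also, the constants grow like a tower of height $O(j)$, so the algorithm is not practical.

## 2. The setting

We use the on-line model. In each trial the learner receives an instance in $\{0,1\}^n$, predicts 0 or 1, and is told the correct response. In formulas we code the correct response as $y=+1$ for 1 and $y=-1$ for 0. We assume $n\ge2$.

**Definition 1** For $F:\{0,1\}^k\to\{0,1\}$ and $n\ge k$, the class $C_n(F)$ consists of all functions obtained by substituting, for the variables of $F$, literals on $k$ distinct attributes out of $n$.

A family of such classes is *learned attribute-efficiently* if the number of mistakes is polynomial in $k$ and $\log n$, and the time per trial is polynomial in $n$.

**Definition 2** A function $F$ has *threshold degree at least $j$* if there are distributions $\mathcal D_0$ on $F^{-1}(0)$ and $\mathcal D_1$ on $F^{-1}(1)$ that have the same marginal on every set of fewer than $j$ variables.

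By linear programming duality, this says that $F$ is not given by the sign of a polynomial of degree less than $j$, which is the notion studied by Minsky and Papert (1969). We use only the form stated in the definition.

**Theorem 1** *For each $j\ge2$ there is a Boolean function $F_j$ of $k_j$ variables with the following properties.*

*(a) One deterministic algorithm, told $j$ and $n$, learns $C_n(F_j)$ with $O(k_j^3\log n)$ mistakes and $O(k_j^3n^7)$ arithmetic operations per trial. The implied constants are absolute.*

*(b) The threshold degree of $F_j$ is at least $j$.*

All numbers used by the algorithm are rationals with polynomially many bits. Since $k_j\le n$, part (a) says that the entire family is learned attribute-efficiently. We prove the theorem in Section 6. First we explain what part (b) implies for Winnow.

## 3. The limits of fixed libraries

A *library* of size $N$ is a map $T:\{0,1\}^n\to\{0,1\}^N$. It may depend on the target class, but not on the target. Following Littlestone (1988), we say that it gives a target *separation* $\delta\in(0,1]$ if there are $\mu_i\ge0$ such that $\sum_i\mu_iT_i(x)\ge1$ on the instances with one response and $\sum_i\mu_iT_i(x)\le1-\delta$ on the instances with the other. His bound for WINNOW1 requires separation 1, and his bound for WINNOW2 is at least $5/\delta$.

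More generally, let $\Phi$ map $\{0,1\}^n$ into the unit ball of a Hilbert space. It gives a target *margin* $\gamma$ if some $w$ in the unit ball has $y\langle w,\Phi(x)\rangle\ge\gamma$ for every instance $x$.

**Theorem 2** *Let $F$ have $k$ variables and threshold degree at least $j$, and let $b=\lfloor n/k\rfloor$.*

*(a) If every concept in a library depends on fewer than $j$ attributes, then no target in $C_n(F)$ is linearly separable over the library.*

*(b) For every $\Phi$, some target in $C_n(F)$ has margin at most $b^{-j/2}$.*

*(c) For every library of size $N$, some target in $C_n(F)$ has separation at most $2(N+1)b^{-j/2}$.*

PROOF: Given a target, generate an example as follows. Choose the response uniformly, draw the values $z$ of the target's literals from the corresponding distribution of Definition 2, and set the other attributes uniformly. A function of fewer than $j$ attributes then has the same mean under both responses. This proves (a).

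For (b), code the attributes as $\pm1$ and fix $k$ disjoint blocks of $b$ attributes. Choose a target at random by taking an attribute $s_i$ from block $i$ and a sign $\sigma_i$ for each $i$. For $I\subseteq\{1,\ldots,k\}$, let $s_I=\{s_i:i\in I\}$ and $c_I=E[y\prod_{i\in I}z_i]$. Then $|c_I|\le1$, and $c_I=0$ when $|I|<j$. The Fourier expansion of $\Phi$ gives

$$E[y\,\Phi(x)]=\sum_I c_I\Big(\prod_{i\in I}\sigma_i\Big)\hat\Phi(s_I).$$

Averaged over the signs, the squared norm of this vector is $\sum_Ic_I^2\|\hat\Phi(s_I)\|^2$. Each possible value of $s_I$ has probability $b^{-|I|}$. By Parseval's identity, the average over targets is therefore at most $b^{-j}$. The margin of a target cannot exceed $\|E[y\Phi(x)]\|$, so (b) follows.

For (c), any $\mu_i>1$ can be lowered to 1 without changing the separation. Put

$$\Phi(x)=\frac{(T(x),1)}{\sqrt{N+1}},\qquad w=\pm\frac{(\mu,\ \delta/2-1)}{\sqrt{N+1}}.$$

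Separation $\delta$ then gives margin $\delta/(2(N+1))$, and we apply (b). ■

Thus for any constant $c$, any $j>4c$, and all large $n$, no library of size $n^c$ gives separation $n^{-c}$ to all of $C_n(F_j)$. The recipe does not even yield a mistake bound polynomial in $n$ for the family of Theorem 1.

## 4. Locating a hidden set of vectors

In this section we are given vectors $a_u$ indexed by a set $U$, and an unknown subset $R\subseteq U$. We write $\operatorname{avg}_R a$ for the average of the $a_u$ with $u\in R$. The next theorem says that either this average is close to a thinly spread combination of the given vectors, or we can partly locate $R$.

**Theorem 3** *For every rational $\eta\in(0,1]$ and integer $h\ge1$, there are $\alpha\in(0,1)$ and positive integers $\Lambda$ and $Q_0$ with the following property. Let $(a_u)_{u\in U}$ lie in the unit ball of an $m$-dimensional Euclidean space. Let $Q\ge Q_0$ satisfy $Q^{2^h}\ge|U|$. Then with $O_{\eta,h}(m|U|^3)$ operations one can compute a family $\mathcal V$ of non-empty subsets of $U$ such that*

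$$\sum_{V\in\mathcal V}|V|^3\le |U|^3/\sqrt Q, \tag{1}$$

*and such that every non-empty $R\subseteq U$ satisfies at least one of the following:*

*(i) some $V\in\mathcal V$ has $|V\cap R|\ge\alpha|R|$;*

*(ii) there is $w\in\mathbf R^U$ with $\|w\|_1\le\Lambda$ and $\|w\|_\infty\le\Lambda Q/|U|$ such that $\|\operatorname{avg}_Ra-\sum_uw_ua_u\|\le\eta$.*

We subtract shared components from the vectors, beginning with the most widely shared. Each subtraction lowers a squared norm, as in the regularity argument of Frieze and Kannan (1999). A component removed at one stage is used to define a set from the vectors of the *preceding* stage. This makes the sets both few and small.

For $0\le r\le h$, put $s_r=|U|/Q^{2^r}$ and $\eta_r=\eta/2^r$. Let $\delta_h=\eta_h^2$, and for $r=h-1,\ldots,0$ let

$$\gamma_r=\eta_r^2\delta_{r+1}/4,\qquad \delta_r=\gamma_r^2/2.$$

Both $\gamma_r$ and $\delta_r$ increase with $r$. Set

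$$\alpha=\gamma_0,\qquad \Lambda=\lceil e^{1/\delta_0}\rceil,\qquad H=2/\delta_0^3,\qquad Q_0=\lceil h^2H^8\rceil.$$

**Algorithm 1 (LOCATE)**

The algorithm maintains a residual $z_u$ for each $u\in U$, initially equal to $a_u$.

*Stage 0.* All indices start out active. Repeat the following round until none is active. For each active $u$, let $B(u)$ be the set of active $v$ with $\langle z_u,z_v\rangle\ge\delta_0$. If $|B(u)|<s_0$, then $u$ becomes inactive. Otherwise $z_u$ is replaced by $z_u-\delta_0\operatorname{avg}_{B(u)}z$. All changes in a round are simultaneous.

*Stage $r$, for $r=1,\ldots,h$.* Let $B(u)$ now denote the set of all $v\in U$ with $\langle z_u,z_v\rangle\ge\delta_r$. While some $u$ has $|B(u)|\ge s_r$, record the current vector $b=z_u$ as a *landmark of stage $r$*, and subtract $\delta_rb$ from $z_v$ for every $v\in B(u)$.

*Output.* Write $z_u^{(r)}$ for the residual at the end of stage $r$. For each $r<h$ and each landmark $b$ of stage $r+1$, put the set

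$$V(r,b)=\{u\in U:\langle z_u^{(r)},b\rangle\ge\gamma_r\}$$

into $\mathcal V$ if it is non-empty.

We prove Theorem 3 with three lemmas.

**Lemma 1** *The residuals stay in the unit ball. In stage $r$ each residual changes at most $\delta_r^{-2}$ times. For $r\ge1$, stage $r$ has at most $HQ^{2^r}$ landmarks. Finally, $\|z_u^{(h)}\|\le\eta_h$ for all $u$.*

PROOF: A change replaces $z$ by $z-\delta_rb$, where $\langle z,b\rangle\ge\delta_r$ and, by induction, $\|b\|\le1$. This lowers $\|z\|^2$ by at least $\delta_r^2$, which gives the first two claims. Each landmark changes at least $s_r$ residuals, so there are at most $|U|/(s_r\delta_r^2)\le HQ^{2^r}$ landmarks. Since $s_h\le1$, all the sets $B(u)$ are empty when stage $h$ ends. In particular $u\notin B(u)$, so $\|z_u^{(h)}\|^2<\delta_h$. ■

**Lemma 2** *For each $u$, there is $c_u\in\mathbf R^U$ with $\|c_u\|_1\le\Lambda$ and $\|c_u\|_\infty\le\Lambda/s_0$ such that $z_u^{(0)}=a_u-\sum_vc_u(v)a_v$.*

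PROOF: Use the norm $\|c\|_*=\max(\|c\|_1,s_0\|c\|_\infty)$. Initially $c_u=0$. A change in stage 0 adds to $c_u$ the vector

$$\delta_0\Big(\frac{\mathbf 1_{B(u)}}{|B(u)|}-\operatorname{avg}_{B(u)}c\Big).$$

The first term in parentheses has norm 1, because $|B(u)|\ge s_0$. Hence a round multiplies $1+\max_u\|c_u\|_*$ by at most $1+\delta_0$.

An index changed in some round was changed in every earlier round, so at most $\delta_0^{-2}$ rounds make changes. The final norms are therefore at most $(1+\delta_0)^{\delta_0^{-2}}\le\Lambda$. ■

**Lemma 3** *For $r<h$ and any $b$ in the unit ball, $|V(r,b)|\le Hs_r$.*

PROOF: Let $W$ be a non-empty subset of $V(r,b)$. Suppose that each $u\in W$ has $\langle z_u^{(r)},z_v^{(r)}\rangle\ge\delta_r$ for fewer than $s_r$ indices $v\in W$. Then

$$2\delta_r=\gamma_r^2\le\|\operatorname{avg}_Wz^{(r)}\|^2\le\frac{s_r}{|W|}+\delta_r,$$

so $|W|\le s_r/\delta_r$.

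For $r\ge1$, the stopping rule lets us take $W=V(r,b)$. For $r=0$, we can take $W$ to be the members of $V(0,b)$ that became inactive in any one round. There are at most $\delta_0^{-2}+1\le2\delta_0^{-2}$ rounds. ■

PROOF OF THEOREM 3: By Lemma 1 there are $O_{\eta,h}(|U|)$ rounds and landmarks in all, since each landmark changes at least one residual. Each round or landmark takes $O(m|U|^2)$ operations. Lemmas 1 and 3 give

$$\sum_{V\in\mathcal V}|V|^3\le\sum_{r<h}HQ^{2^{r+1}}\Big(\frac{H|U|}{Q^{2^r}}\Big)^3\le\frac{hH^4|U|^3}{Q},$$

and (1) follows from the choice of $Q_0$.

Now fix $R$, and let $\bar z_r=\operatorname{avg}_Rz^{(r)}$. If $\|\bar z_0\|\le\eta$, then (ii) holds with $w=\operatorname{avg}_Rc$, by Lemma 2.

Otherwise let $r$ be the largest index with $\|\bar z_r\|>\eta_r$. Lemma 1 shows that $r<h$. Since $\|\bar z_{r+1}\|\le\eta_r/2$, we have

$$\langle\bar z_r,\bar z_r-\bar z_{r+1}\rangle\ge\eta_r^2/2.$$

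By Lemma 1, $\bar z_r-\bar z_{r+1}$ is a non-negative combination of landmarks of stage $r+1$, with coefficients summing to at most $1/\delta_{r+1}$. Hence one of these landmarks $b$ satisfies

$$\langle\bar z_r,b\rangle\ge\eta_r^2\delta_{r+1}/2=2\gamma_r.$$

The numbers $\langle z_u^{(r)},b\rangle$ for $u\in R$ are at most 1 and have average at least $2\gamma_r$. Thus at least a fraction $\gamma_r\ge\alpha$ of them are at least $\gamma_r$. This is (i), with $V=V(r,b)$. ■

## 5. The learning algorithm

We first describe the sequences of examples that the algorithm handles. Fix $j\ge2$, and call the numbers $0,1/j,2/j,\ldots,1$ *levels*.

Given a non-empty set $S$ of attributes, let $\theta(x)$ be the level nearest to $\operatorname{avg}_Sx$, with ties broken downward. Let $e(x)=(x_i-\theta(x))_{i\in S}$. We regard the attributes in $S$ as noisy *sensors* of the level, and $e(x)$ as their vector of errors. For such vectors we write $[e,e']=|S|^{-1}\sum_{i\in S}e_ie_i'$.

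**Definition 3** A sequence of examples is *$(j,\kappa,K)$-redundant* if there are a set $S$ of sensors and at most $K$ conjunctions of at most three literals, called *guards*, such that the following hold. Every instance that satisfies a guard has correct response 0. On the remaining, *unguarded*, instances of the sequence:

(R1) the correct response is a function of $\theta(x)$;

(R2) $|\operatorname{avg}_Se(x)|\le\kappa$;

(R3) $|[e(x),e(x')]|\le\kappa$ whenever $x$ and $x'$ differ on $S$.

The learner is not told the sensors, the guards, or the function in (R1). The guards will be needed only in Section 6.

**Theorem 4** *For every $j\ge2$ there are $\kappa_j\in(0,1/(2j))$ and $A_j$ such that a deterministic algorithm, told $j$, $K$ and $n$, makes at most $A_j(K+1)^2\log n$ mistakes on every $(j,\kappa_j,K)$-redundant sequence. It uses at most $A_j(K+1)^2n^7$ operations per trial.*

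We now choose the constants. In this section, implied constants may depend on $j$.

Let $h=\lceil\log_2j\rceil$, $B=(j+1)(2j)^j$, and $\Pi_0=1$. For $t=1,\ldots,j$ in turn, set

$$\varepsilon_t=\frac1{12jB\,\Pi_{t-1}},\qquad \Pi_t=4j\Lambda_t\Pi_{t-1},$$

where $\alpha_t,\Lambda_t,Q_t$ are the constants of Theorem 3 for $\eta=\varepsilon_t$ and this $h$. Put

$$\alpha=\min_t\alpha_t,\qquad\beta=\alpha^{6j},\qquad D=\max_t 4j\Lambda_t^2/\varepsilon_t^2.$$

Choose a positive rational $\kappa=\kappa_j<1/(2j)$ with

$$B\,\Pi_j\kappa\le\tfrac14\qquad\text{and}\qquad\kappa+(2\sqrt\kappa/\beta)^{1/2}\le\varepsilon_j. \tag{2}$$

Finally, let $\rho=\kappa/(K+1)$ and

$$Q=\max(\lceil n^{1/j}\rceil,\ 4j^2,\ Q_1,\ldots,Q_j).$$

Each non-empty set $U\subseteq\{1,\ldots,n\}$ of attributes has its own library. Fix a prime $P$ with $n<P\le2n$, and let $\nu=\min(P,\lceil PDQ/|U|\rceil)$. A *list* of $U$ is a set of the form

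$$\{u\in U:(au+b)\bmod P<\nu\},\qquad a,b\in\{0,\ldots,P-1\}, \tag{3}$$

that has at most $8DQ$ members. The *library of $U$* contains:

- every conjunction of at most three literals on the $n$ attributes, including the empty conjunction;
- every conjunction of at most $j$ attributes taken from a single list of $U$.

Since $Q^j=O(n)$, each library has size at most

$$N=(2n+1)^3+4n^2(8DQ+1)^j=O(n^3).$$

Let $m=\lceil4\ln(2N)/\rho^2\rceil=O((K+1)^2\log n)$.

**Algorithm 2 (a worker)**

A worker owns a set $U$ and runs a balanced form of Winnow (Littlestone, 1989) on the library of $U$. It keeps two weights $w_c^+$ and $w_c^-$ for each library concept $c$, both initially 1. It predicts 1 exactly when $\sum_c(w_c^+-w_c^-)c(x)>0$.

When it is *charged* with a mistake on $(x,y)$, the worker stores the example and multiplies each $w_c^\pm$ by $1\pm\rho\,y\,c(x)/2$.

After $m$ charges the worker *retires*. It views each attribute $u\in U$ as the vector $a_u$ of its values on the stored examples, with inner products normalized by $1/m$. It runs LOCATE on these vectors for each of $\eta=\varepsilon_1,\ldots,\varepsilon_j$. Every set returned is given to a new worker, called a *child*.

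**Algorithm 3 (THRESHER)**

Begin with one worker, which owns all the attributes and has a vote of size 1. Predict by the weighted majority of the workers that have not retired.

If the prediction is correct, change nothing. If it is wrong, halve the vote of each worker that predicted wrongly, and charge that worker with the mistake. A worker that retires divides its vote equally among its children. If it has none, its vote is discarded.

The voting rule is that of Littlestone and Warmuth (1994). We prove Theorem 4 through four lemmas about a worker that has just retired. In these lemmas, $E$ denotes the average over its $m$ stored examples.

**Lemma 4** *Every concept $c$ in the worker's library satisfies $|E[y\,c(x)]|\le\rho$.*

PROOF: A charge changes the total weight by $(\rho/2)\,y\sum_c(w_c^+-w_c^-)c(x)$. This is at most 0, since the worker's prediction was wrong. Thus no weight exceeds $2N$.

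Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain

$$\pm\frac{\rho m}{2}E[y\,c(x)]-\frac{\rho^2m}{4}\le\ln w_c^\pm\le\ln(2N)\le\frac{\rho^2m}{4}.$$

The claim follows. ■

From now on the sequence is $(j,\kappa,K)$-redundant with sensors $S$. On guarded instances we redefine $\theta(x)=0$ and $e(x)=0$. The next lemma says that any large set of sensors measures the level accurately on the stored examples.

**Lemma 5** *At most a fraction $\kappa$ of the stored examples are guarded. If $R\subseteq S$ and $|R|\ge\beta|S|$, then $E|\operatorname{avg}_Rx-\theta(x)|\le\varepsilon_j$.*

PROOF: A guard $c$ is in the library and forces $y=-1$. Hence $E[c]=-E[yc]\le\rho$, and the guarded fraction is at most $K\rho\le\kappa$.

Fix an unguarded stored instance $x^*$, and write $e^*=e(x^*)$. Let $\pi$ be the fraction of stored examples that are unguarded and agree with $x^*$ on $S$. All of these have the same correct response. Consider

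$$g(x)=|S|^{-1}\sum_{i\in S}e_i^*x_i.$$

We have $|g|\le1$, and Lemma 4 gives $|E[yg]|\le\rho$. For unguarded $x$,

$$g(x)=[e^*,e(x)]+\theta(x)\operatorname{avg}_Se^*.$$

By (R2) and (R3), this is within $\kappa$ of $[e^*,e^*]$ if $x$ agrees with $x^*$ on $S$, and within $2\kappa$ of 0 otherwise. Therefore

$$\pi\,[e^*,e^*]\le\rho+K\rho+2\kappa=3\kappa.$$

It follows that

$$E\big([e^*,e(x)]^2\big)\le\pi[e^*,e^*]^2+\kappa^2\le4\kappa.$$

The bound $4\kappa$ also holds for guarded $x^*$, since then $e^*=0$. Averaging over $x^*$ and expanding the square gives

$$\sum_{i,i'\in S}\big(E[e_ie_{i'}]\big)^2\le4\kappa|S|^2.$$

By the Cauchy–Schwarz inequality,

$$E\big[(\operatorname{avg}_Re)^2\big]=\frac1{|R|^2}\sum_{i,i'\in R}E[e_ie_{i'}]\le\frac{2\sqrt\kappa\,|S|}{|R|}\le\frac{2\sqrt\kappa}{\beta}.$$

On unguarded examples, $\operatorname{avg}_Rx-\theta=\operatorname{avg}_Re$. Guarded examples add at most $\kappa$ to the mean absolute error. The lemma now follows from (2). ■

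The next lemma is Maurey's sampling argument (Pisier, 1981), carried out with pairwise independence. It allows the lists to be fixed before the examples are seen.

**Lemma 6** *For $t=1,\ldots,j$, let $w^t\in\mathbf R^U$ satisfy $\|w^t\|_1\le\Lambda_t$ and $\|w^t\|_\infty\le\Lambda_tQ/|U|$. Then there are a single list $L$ of $U$ and linear forms $f_1,\ldots,f_j$ in the attributes of $L$ such that, for each $t$, the absolute coefficients of $f_t$ sum to at most $4j\Lambda_t$ and*

$$E\Big|f_t(x)-\sum_uw_u^tx_u\Big|\le\varepsilon_t.$$

PROOF: Choose $a$ and $b$ in (3) uniformly, and call the resulting set $L$. The events $u\in L$ are pairwise independent, each with probability $q=\nu/P$. Put $f_t=q^{-1}\sum_{u\in L}w_u^tx_u$.

The expected mean squared error of $f_t$ is at most $\frac{1-q}{q}\sum_u(w_u^t)^2$. This is 0 if $q=1$. Otherwise $q\ge DQ/|U|$, and the bound is at most $\Lambda_t^2/D\le\varepsilon_t^2/(4j)$.

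The expected sum of absolute coefficients of $f_t$ is at most $\Lambda_t$. The expected size of $L$ is at most $DQ+1\le2DQ$.

By Markov's inequality, each of the $2j$ requirements on the forms fails with probability at most $1/(4j)$, and $|L|>8DQ$ with probability at most $1/4$. Some choice of $a$ and $b$ therefore meets all the requirements. ■

Give the first worker depth 0, and each child a depth one greater than its parent's. By (1), passing to a child divides $|U|^3$ by at least $\sqrt Q\ge n^{1/(2j)}$. Thus every depth is at most $6j$. Call a worker of depth $d$ *good* if its set satisfies $|U\cap S|\ge\alpha^d|S|$.

**Lemma 7** *A good worker that retires has a good child.*

PROOF: Let $R=U\cap S$, so that $|R|\ge\beta|S|$. Suppose that no child is good. Then alternative (ii) of Theorem 3 holds for $R$ in each of the $j$ runs of LOCATE.

Apply Lemma 6 to the resulting vectors $w^1,\ldots,w^j$. Together with Lemma 5 and $\varepsilon_j\le\varepsilon_t$, this gives forms on a single list with

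$$|f_t|\le4j\Lambda_t,\qquad E|f_t-\theta|\le3\varepsilon_t.$$

For $0\le d\le j$ we have the identity

$$f_1\cdots f_d-\theta^d=\sum_{t=1}^df_1\cdots f_{t-1}\,(f_t-\theta)\,\theta^{d-t}.$$

Since $0\le\theta\le1$, it implies

$$E|f_1\cdots f_d-\theta^d|\le\sum_{t=1}^d3\varepsilon_t\Pi_{t-1}\le\frac1{4B}.$$

This step is the reason for using $j$ different accuracies: each error must be small compared with the sizes of the earlier factors.

The product $f_1\cdots f_d$ is a combination of concepts in the worker's library, with absolute coefficients summing to at most $\Pi_d$. By Lemma 4 and (2),

$$|E[y\,\theta^d]|\le\frac1{4B}+\Pi_j\rho\le\frac1{2B}.$$

By (R1), there is a polynomial $\varphi$ of degree at most $j$ that takes values $\pm1$ on the levels and satisfies $\varphi(\theta(x))=y$ on unguarded examples. In Lagrange's formula for $\varphi$, each of the $j+1$ basis polynomials has absolute coefficients summing to at most $(2j)^j$. Those of $\varphi$ therefore sum to at most $B$, and so

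$$|E[y\,\varphi(\theta)]|\le1/2.$$

However, $y\,\varphi(\theta)$ equals 1 on unguarded examples and is at least $-1$ on guarded ones. Its average is at least $1-2\kappa>1/2$. This is a contradiction. ■

PROOF OF THEOREM 4: The first worker is good. By Lemma 7 there is always a good worker that has not retired.

By (1) and $Q\ge4j^2$, the sets $V$ of the children of a worker with set $U$ satisfy

$$\sum_V|V|^3\le j|U|^3/\sqrt Q\le|U|^3/2. \tag{4}$$

In particular, a worker has at most $n^3$ children. A worker that has not retired therefore has a vote of at least $2^{-m(6j+1)}n^{-18j}$.

Each mistake of THRESHER multiplies the total vote by at most $3/4$. Hence the number of mistakes is at most

$$\frac{m(6j+1)+18j\log_2n}{\log_2(4/3)}=O((K+1)^2\log n).$$

By (4), the sum of $|U|^3$ over the workers of depth $d$ is at most $n^3/2^d$. So at most $2n^3$ workers are ever created. Creating a worker, or running it for one trial, takes $O(n^3)$ operations, and retiring it takes $O(mn^3)$. No trial takes more than $O(mn^6)=O((K+1)^2n^7)$ operations. ■

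**Example 1** *Parity with echoes.* In each trial an adversary chooses the values of $j$ fixed attributes, and their parity is the correct response. Each attribute of an unknown set $S$ then copies one of these $j$ values, chosen uniformly and independently. The adversary sees the result and sets all other attributes.

The fraction of ones among the $j$ values is a level, and it determines the response. Given the past and these values, the errors of the echoes are independent and have mean zero. By Hoeffding's inequality, each of the at most $T^2$ conditions (R2) and (R3) arising in $T$ trials fails with probability at most $2e^{-2\kappa_j^2|S|}$.

Thus if $|S|\ge\kappa_j^{-2}\ln(2T^2/\delta)$, then with probability at least $1-\delta$ the algorithm makes at most $A_j\log n$ mistakes in those trials.

## 6. Transformation to a class of Boolean functions

To obtain Theorem 1, we must dispense with random noise and define a response for every instance. We first replace the noise by a fixed set of words. We then add attributes that certify membership in this set without giving away the level.

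Let $p>2j+2$ be prime, and let $q=\lfloor p/j\rfloor$. For $l\in\{0,\ldots,j\}$ and $c\in\mathbf F_p^{\,j}$, put

$$G_{l,c}(z)=z^{j+2}+lz^{j+1}+c_jz^j+\cdots+c_1z.$$

The corresponding *word* has one coordinate for each non-zero $z\in\mathbf F_p$. That coordinate is 1 exactly when $G_{l,c}(z)\in\{0,1,\ldots,lq-1\}$.

**Lemma 8** *For all sufficiently large $p$ the following hold, with $S$ the set of all $p-1$ coordinates.*

*(a) The word given by $(l,c)$ has level $l/j$, and the words satisfy (R2) and (R3) with $\kappa=\kappa_j$.*

*(b) There are a distribution on the words with $l$ even and a distribution on the words with $l$ odd that agree on every set of fewer than $j$ coordinates.*

PROOF: Let $\omega=e^{2\pi i/p}$. We use the theorem of Weil (1948): a polynomial $G$ over $\mathbf F_p$ of degree $d$, with $1\le d<p$, satisfies $|\sum_z\omega^{G(z)}|\le(d-1)\sqrt p$.

The indicator of $\{0,\ldots,lq-1\}$, minus its mean $lq/p$, has a Fourier expansion $v\mapsto\sum_{a\ne0}\lambda_a\omega^{av}$. Summing a geometric series gives $|\lambda_a|\le1/(2\min(a,p-a))$. Hence $\sum_a|\lambda_a|\le1+\ln p$.

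The polynomials $G_{l,c}$ are distinct and monic, and have no constant term. So for two different such polynomials $G,G'$ and non-zero $a,a'$, both $aG$ and $aG+a'G'$ are non-constant.

Subtract $lq/p$ from each coordinate of a word with parameter $l$. By Weil's theorem, the average of a centered word, and the normalized inner product of two different centered words, are at most

$$(1+\ln p)^2\,\frac{(j+1)\sqrt p+1}{p-1}$$

in absolute value. Centering at $l/j$ instead changes these quantities by at most $2j/p$. The resulting bound tends to 0 as $p$ grows, which proves (a).

For fixed $l$ and uniform $c$, the values of $G_{l,c}$ at any $j$ distinct non-zero points are independent and uniform. Thus the probability of a given pattern on fewer than $j$ coordinates is a polynomial in $l$ of degree less than $j$. Every such polynomial $\psi$ satisfies

$$\sum_{l=0}^j(-1)^l\binom jl\psi(l)=0.$$

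For each parity, choose an $l$ of that parity with probability $\binom jl/2^{j-1}$, and choose $c$ uniformly. This proves (b). ■

For the certificate we use the following theorem of Ben-Or, Goldwasser, and Wigderson (1988), applied over a field of characteristic two. Asharov and Lindell (2017) give a full proof.

**Private computation theorem** *Suppose that more than $2j$ parties each hold one input bit of a Boolean circuit with one output. There is a protocol, using private messages and uniform random bits, with the following properties. Its total work is polynomial in the size of the circuit and the number of parties. When it is followed, every party obtains the correct output, for every value of the random bits. For any set of at most $j$ parties, the joint distribution of their views (inputs, random bits, and received messages) depends only on their own inputs and the output.*

The idea of using a run of such a protocol as a locally checkable certificate is due to Ishai, Kushilevitz, Ostrovsky, and Sahai (2007).

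PROOF OF THEOREM 1: Choose a prime $p$ large enough for Lemma 8, with $p-1\ge A_j$. Apply the private computation theorem, with $p-1$ parties, to a circuit that tests whether its input is a word.

Unroll the protocol into a Boolean circuit with gates of fan-in at most two. Each gate belongs to the local computation of one party, so its value is a function of that party's view.

The function $F_j$ has one variable for each input bit, each random bit, and each gate. Let $k_j$ be the number of variables. We define $F_j$ to be 1 exactly when all of the following hold:

1. every gate variable has the correct value, given the variables that feed it;
2. the first party's output variable is 1;
3. the level nearest to the average of the $p-1$ input bits is $l/j$ with $l$ odd.

To prove (a), append to each instance the negations of its attributes. Every literal of the target is then one of $2n$ attributes. Let $S$ consist of those that play the role of the input bits.

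The violations of conditions 1 and 2 are described by at most $4k_j$ conjunctions of at most three literals. Take these as the guards. A guarded instance has correct response 0.

An unguarded instance records a correct run of the protocol with output 1. Its restriction to $S$ is therefore a word, and its correct response is determined by the level. By Lemma 8(a), every sequence of examples of the target is $(j,\kappa_j,4k_j)$-redundant. Since $A_j\le k_j$, Theorem 4 gives part (a).

To prove (b), draw a word from one of the two distributions of Lemma 8(b), run the protocol with uniform random bits, and record all the variables. The even distribution yields a distribution on $F_j^{-1}(0)$, and the odd distribution yields one on $F_j^{-1}(1)$.

Any set of fewer than $j$ variables is determined by the views of fewer than $j$ parties. The output is always 1, so the distribution of these views depends only on those parties' input bits. Those bits have the same distribution in the two cases. Hence the two distributions meet Definition 2. ■

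We finish by estimating $k_j$. The recursion in Section 4 gives $1/\delta_0\le(2j/\eta)^{O(j)}$ when $h=\lceil\log_2j\rceil$. Passing from $1/\varepsilon_t$ to $1/\varepsilon_{t+1}$ therefore costs a bounded number of exponentiations. The words can be recognized by table lookup, so we can take $k_j=p^{O(j)}$. Thus $k_j$ can be bounded by a tower of twos of height $O(j)$, and the threshold degree of $F_j$ is $\Omega(\log^*k_j)$.

## 7. Conclusion

Winnow over a fixed library does not account for all attribute-efficient learning, even among classes closed under renaming. The classes $C_n(F_j)$ are learned with a number of mistakes logarithmic in $n$, in time whose exponent does not depend on $j$. For a fixed library on the same classes, the size divided by the separation must be $\Omega(n^{j/2})$. In particular, unbounded threshold degree does not by itself prevent attribute-efficient learning.

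The algorithm gains by exploiting the irrelevant attributes. To hide the sensors, an adversary must supply many attributes correlated with them. Those attributes can then stand in for the sensors, and they are plentiful enough to appear on short lists.

Several questions remain. How fast can the threshold degree of an attribute-efficiently learnable family grow with $k$? Our construction gives only $\Omega(\log^*k)$. Can Theorem 2 be strengthened, for these classes, to exclude linear separability with any margin over every library of polynomial size? Finally, since degree and weight do not characterize attribute-efficient learning, what property of a Boolean function does?
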